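\documentclass[]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{{\bf Proof.}}{\hfill$\square$\vskip.5cm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathfrak{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\M}{\mathbf{M}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\title{Alternating Least Squares Almost Never Converges\\ to a Strict Saddle of Full Khatri-Rao Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

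\begin{document}
\maketitle

\begin{abstract}
We study the limits of the unmodified alternating least squares (ALS) method for the canonical polyadic approximation of real tensors. A run is called degenerate if, after balancing the columns of the factors, the smallest singular value of its Khatri-Rao products tends to zero. For every tensor, every rank and almost every starting point, we prove that the run is degenerate or converges to a critical point with positive semidefinite Hessian. If the tensor is generic and the rank is at most its second largest dimension, this limit is a local minimizer and the convergence is linear. In particular, rank-one ALS on a generic tensor converges almost surely to a local minimizer. An example shows that genericity is needed here.

The ALS map is singular everywhere, so the usual saddle avoidance theorems do not apply to it. Our main tool is an avoidance theorem for rational and analytic iterations that has no invertibility assumption. It also covers Tikhonov regularized ALS for any multilinear model, where no degenerate case occurs.
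\end{abstract}

\section{Introduction}

The canonical polyadic (CP) decomposition, which goes back to Hitchcock \cite{Hitch}, represents a tensor of order $d\ge 3$ by $R$ outer products,
\begin{equation}\label{CP}
\varphi(x)=\sum_{r=1}^R a_{1r}\circ a_{2r}\circ\cdots\circ a_{dr},\qquad x=(\A_1,\ldots,\A_d),
\end{equation}
where $a_{\mu r}$ is column $r$ of the factor matrix $\A_\mu\in\R^{I_\mu\times R}$. The model is fitted to a tensor $\T\in\R^{I_1\times\cdots\times I_d}$ by minimizing
\begin{equation}\label{obj}
\J(x)=\tfrac12\|\T-\varphi(x)\|_F^2 .
\end{equation}
The standard method is the alternating least squares (ALS) algorithm of Carroll and Chang \cite{CC} and Harshman \cite{Harshman}; see also \cite{Kolda}. It minimizes $\J$ exactly over one factor matrix after the other, commonly from a random start.

Kindermann and Navasca \cite{KN} analyzed two obstacles to finding a minimizer in this way. The first is a loss of rank: if \eqref{obj} has no minimizer, the rank of a Khatri-Rao product must drop along minimizing sequences \cite[Proposition 3.7]{KN}; see also \cite{SilLim,KDS}. The second is topological and is present even for $R=1$. Under a nondegeneracy assumption, Morse theory forces critical points that are not extrema, and ALS stalls at them \cite[Theorem 3.12]{KN}. So convergence of ALS does not certify a minimizer. This raises the question whether a randomly started run ever meets the second obstacle.

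The global convergence theory of ALS gives first order information. For $R=1$ the iterates converge to a critical point \cite{WangChu,Usch15}, and they do so linearly for almost all tensors \cite{HuLi}. For general $R$ they converge to a critical point if the subproblems are strictly convex at a cluster point \cite{Yang}; see also \cite{XuYin}. Uschmajew \cite{Usch12} proved linear convergence to a local minimizer that is nondegenerate up to scaling, for starts close to it. These results do not say which kind of critical point a random start selects.

For gradient descent and related methods, Lee et al.\ \cite{Lee} and Panageas and Piliouras \cite{PP} showed that strict saddles are avoided almost surely. Their argument pulls a local stable set back under the iteration map, and it needs preimages of null sets to be null. It therefore assumes a nonsingular Jacobian, at least almost everywhere \cite{CJR,MB}. Li, Zhu and Tang \cite{LZT} treated alternating minimization with two blocks, assuming either a mixed Hessian block of full rank or a sufficiently large proximal term. For ALS the Jacobian is singular everywhere, since a sweep discards the old $\A_1$. Eliminating $\A_1$ and the scalings does not cure this. For $d=3$ and $R=1$, the resulting map acts on a space of dimension $I_2+I_3-2$ and has rank at most $I_1+I_2-2$.

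In this paper we remove the invertibility assumption for all rational iterations, and for analytic ones on connected domains (Theorem~\ref{avoid}). The idea is that the generic rank of the iterated map stabilizes. After that, every direction that can be created near a saddle can also be created by perturbing the starting point. For ALS we obtain the following statements, each for almost every start.
\begin{itemize}
\item For every $\T$ and $R$, either the Khatri-Rao products lose rank in the limit, or ALS converges to a critical point with positive semidefinite Hessian (Theorem~\ref{main}).
\item For generic $\T$, the limit in the second case is a local minimizer, reached at a linear rate, provided that the Jacobian of \eqref{CP} has maximal rank there. This proviso holds automatically if $R$ is at most the second largest dimension (Theorem~\ref{generic}).
\item For $R=1$ and $\T\neq0$ there is no loss of rank. So rank-one ALS converges to a local minimizer for generic $\T$ (Corollary~\ref{rankone}).
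\end{itemize}
Thus, for generic tensors in this range of ranks, only the first of the two obstacles has positive probability. For exceptional tensors the second one can have positive probability too (Proposition~\ref{example}). Section~\ref{sec:reg} treats regularized ALS and other block methods. We make no claim of global optimality, and we do not bound the number of iterations before the linear phase begins.

\section{Preliminaries}

Tensors are written in calligraphic letters and matrices in bold. Throughout, $d\ge3$, $I_\mu\ge2$ and $R\ge1$. We identify the parameter space with $\R^n$ and the tensor space with $\R^N$. ``Almost every'' refers to Lebesgue measure, and ``generic'' means outside the zero set of a nonzero polynomial. Convergence is \emph{linear} if $|x_k-x_*|\le Cq^k$ for some $q<1$. Positive constants $c,C$ may change from line to line.

\begin{definition}
Let $f$ be a smooth function on $\R^n$ whose variables are split into $d$ blocks. A \emph{sweep} replaces the blocks $1,\ldots,d$ in turn by a minimizer of $f$ with the other blocks fixed. If there are several minimizers, any choice is allowed. A \emph{run} is a sequence $x_0,x_1,\ldots$ in which each point arises from the previous one by a sweep. The ALS runs are the runs for $f=\J$.
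\end{definition}

\begin{definition}
Let $\HH=\nabla^2f(x)$. The point $x$ is \emph{regular} if the $d$ diagonal blocks of $\HH$ are positive definite. A critical point is a \emph{second order point} if $\HH$ is positive semidefinite, and a \emph{strict saddle} otherwise.
\end{definition}

Let $\K_\mu$ be the Khatri-Rao product of all factor matrices except $\A_\mu$. Its $r$-th column is the Kronecker product of the $a_{\nu r}$, $\nu\ne\mu$. The mode-$\mu$ matricization of \eqref{CP} is
\begin{equation}\label{unfold}
\varphi(x)_{(\mu)}=\A_\mu\K_\mu^T .
\end{equation}
Hence $x$ is regular for $\J$ exactly if $\K_1,\ldots,\K_d$ all have rank $R$.

A \emph{scaling} multiplies each $a_{\mu r}$ by a number $t_{\mu r}$, where $\prod_\mu t_{\mu r}=1$ for every $r$. Scalings preserve $\varphi$, regularity and criticality, and they map ALS runs to ALS runs.

\begin{definition}
The \emph{balanced} version $\tilde x$ of $x$ is obtained by the positive scaling that makes $|a_{1r}|=\cdots=|a_{dr}|$ for each nonzero term of \eqref{CP}. All vectors of a zero term are set to zero. Put
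\[ \sigma(x)=\min_\mu\ \min_{|\gamma|=1}|\K_\mu(\tilde x)\gamma| . \]
An ALS run is \emph{degenerate} if $\sigma(x_k)\to0$.
\end{definition}

We use three standard facts.
\begin{enumerate}
\item[(F1)] (\L ojasiewicz inequality \cite{Loj}.) If $f$ is real analytic and $\nabla f(p)=0$, then $|f(x)-f(p)|^{1-\theta}\le C|\nabla f(x)|$ near $p$, for some $\theta\in(0,\frac12]$.
\item[(F2)] A semialgebraic set is a finite disjoint union of connected Nash manifolds, that is, of semialgebraic analytic submanifolds \cite[Section 2.9]{BCR}. By induction on the dimension, the pieces can be chosen so that a given polynomial map restricts to a map of constant rank on each.
\item[(F3)] (Semialgebraic Sard theorem \cite[Section 9.6]{BCR}.) The critical values of a polynomial map from a Nash manifold to $\R^N$ lie in the zero set of a nonzero polynomial.
\end{enumerate}

\section{The ALS iteration and its limit points}

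\subsection{Unstable fixed points of singular maps}

Let $\Omega\subset\R^n$ be open and let $\Phi:\Omega\to\R^n$. We call $\Phi$ \emph{rational} if $\Omega=\{g\ne0\}$ for a polynomial $g$ and the components of $\Phi$ are polynomials divided by powers of $g$. A composition of rational maps is rational on the set where it is defined. A fixed point $p\in\Omega$ is \emph{unstable} if $D\Phi(p)$ has spectral radius greater than one.

\begin{theorem}\label{avoid}
Suppose that $\Phi$ is rational, or that $\Phi$ is real analytic with $\Omega$ connected and $\Phi(\Omega)\subset\Omega$. Then the points whose orbit is defined for all times and converges to an unstable fixed point form a null set.
\end{theorem}

The first step of the proof is the classical cone argument \cite{Shub}, and the last is the covering argument of \cite{PP,Lee}. The second step is what replaces invertibility.

\medskip\noindent
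\begin{proof}
\emph{Step 1: the local stable set.} Let $p$ be an unstable fixed point, and let $\varrho>1$ be the spectral radius of $\LL=D\Phi(p)$. Split $\R^n=E^u\oplus E^s$ into invariant subspaces, where $E^u$ belongs to the eigenvalues of modulus $\varrho$. There are numbers $1<\alpha<\beta$ and norms on the two subspaces with
\[ |\LL u|\ge\beta|u|\quad(u\in E^u),\qquad |\LL s|\le\alpha|s|\quad(s\in E^s). \]
Use the norm $|u+s|=\max(|u|,|s|)$, and consider the open cone $\Gamma=\{u+s:|s|<|u|\}$. Fix $\epsilon>0$ with $\alpha+\epsilon<\beta-\epsilon$. If $\|\M-\LL\|\le\epsilon$ and $v\in\Gamma$, then the $E^u$-part of $\M v$ has norm at least $(\beta-\epsilon)|v|$, and the $E^s$-part has norm at most $(\alpha+\epsilon)|v|$. Hence
\begin{equation}\label{cone}
\M v\in\Gamma,\qquad |\M v|\ge(\beta-\epsilon)|v| .
\end{equation}

Let $U\subset\Omega$ be an open ball about $p$ on which $\|D\Phi-\LL\|\le\epsilon$. Let $S$ be the set of points whose whole orbit lies in $U$, so that $\Phi(S)\subset S$. For $y,z\in U$ we have $\Phi(y)-\Phi(z)=\M(y-z)$, where $\M$ is the average of $D\Phi$ over the segment between them. Since $U$ is bounded and $\beta-\epsilon>1$, iterating \eqref{cone} gives
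\begin{equation}\label{graph}
y-z\notin\Gamma\qquad\mbox{for all }y,z\in S.
\end{equation}

\emph{Step 2: its preimages are null.} Let $\Omega_k$ be the domain of $\Phi^k$; it is open and contains $p$. Put
\[ \delta_k=\max_{x\in\Omega_k}\rank D\Phi^k(x). \]
The minors of $D\Phi^k$ are rational functions, or analytic functions on a connected set. So the rank equals $\delta_k$ almost everywhere in $\Omega_k$. By the chain rule, $\delta_{k+1}\le\delta_k$. Hence there is $m\ge1$ with $\delta_k=\delta_m$ for all $k\ge m$.

Suppose that the Borel set $W_j=\{x\in\Omega_j:\Phi^j(x)\in S\}$ has positive measure for some $j\ge1$. It is contained in $\Omega_{j+m}$, so it has a Lebesgue density point $x\in W_j$ with $\rank D\Phi^{j+m}(x)=\delta_m$. For $y=\Phi^j(x)$ we have
\[ D\Phi^{j+m}(x)=D\Phi^m(y)\,D\Phi^j(x),\qquad \rank D\Phi^m(y)\le\delta_m . \]
Comparing dimensions, we find
\begin{equation}\label{ranges}
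\range D\Phi^{j+m}(x)=\range D\Phi^m(y).
\end{equation}
The orbit of $y$ lies in $U$. By \eqref{cone}, $D\Phi^m(y)$ maps $\Gamma$ into $\Gamma$, so the subspace \eqref{ranges} meets $\Gamma$. As $\Gamma$ is open, there is a closed ball $B$ of positive radius with $D\Phi^{j+m}(x)B\subset\Gamma$. By differentiability and the compactness of $B$,
\[ \Phi^{j+m}(x+th)-\Phi^{j+m}(x)\in\Gamma\qquad\mbox{for all $h\in B$ and all small $t>0$.} \]
Since $\Phi^{j+m}(W_j)\subset S$, \eqref{graph} shows that $x+tB$ is disjoint from $W_j$ for all small $t>0$. This is impossible at a density point. Hence every $W_j$ is null.

\emph{Step 3: all fixed points together.} By Lindel\"of's theorem, countably many of the balls $U$ cover the set of unstable fixed points. An orbit that converges to such a point eventually stays in one of these balls. So it starts in one of countably many null sets $W_j$.
\end{proof}

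\begin{remark}
Smoothness alone is not enough. If $\chi\in C^\infty(\R)$ has compact support and equals $1$ near $0$, then $\Phi(x)=2x\chi(x)$ sends all large $x$ to the unstable fixed point $0$.
\end{remark}

\subsection{Analysis of block minimization}

In this subsection $f$ is real analytic on $\R^n$ and convex in each block. Let $p$ be a regular point at which the gradient with respect to block $\mu$ vanishes. By the implicit function theorem and convexity, the subproblem for this block has a unique solution at all points near $p$. The corresponding step is analytic and fixes $p$. So near a regular critical point, the sweep is an analytic map $\Phi$ that fixes this point.

The following lemma is a form of the classical divergence of the Gauss-Seidel method for indefinite matrices \cite{Reich}.

\begin{lemma}\label{unstable}
A regular strict saddle $p$ is an unstable fixed point of $\Phi$.
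\end{lemma}
\begin{proof}
Put $\HH=\nabla^2f(p)$, $Q(v)=v^T\HH v$ and $\LL=D\Phi(p)$. The derivative of step $\mu$ maps $v$ to $v+w_\mu$, where $w_\mu$ is supported in block $\mu$ and block $\mu$ of $\HH(v+w_\mu)$ is zero. Hence $Q(v+w_\mu)=Q(v)-Q(w_\mu)$. The $d$ corrections of one sweep lie in different blocks, and $p$ is regular. Therefore
\[ Q(\LL v)\le Q(v)-c|\LL v-v|^2 . \]
If $\LL v=v$, all corrections vanish, and so $\HH v=0$. Thus $Q$ is a quadratic form on the quotient by $\ker(\LL-\mathbf I)$, where $|\LL v-v|$ is a norm. This gives $|Q(v)|\le C|\LL v-v|^2$, and hence $Q(\LL v)\le Q(v)-c|Q(v)|$. For $v$ with $Q(v)<0$ we obtain $Q(\LL^kv)\le(1+c)^kQ(v)$. So $|\LL^kv|$ grows exponentially.
\end{proof}

The next lemma is the known \L ojasiewicz argument \cite{AMA,XuYin,Usch15,Yang}. We prove it in a form that allows for rescaling.

\begin{lemma}\label{conv}
(a) Let $p$ be regular. Suppose that a sequence of runs has starting points tending to $p$, and that $f\ge f(p)$ along each of them. Then all but finitely many of these runs converge to regular critical points.

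(b) If a run converges to a regular critical point $x_*$, and $f-f(x_*)\le C|\nabla f|^2$ near $x_*$, then the convergence is linear.
\end{lemma}
\begin{proof}
The minimal values in the first subproblems of the runs are at least $f(p)$. Passing to the limit, we see that $p$ minimizes $f$ over the first block. So the first step is continuous at $p$ and fixes $p$, and the points obtained after this step also tend to $p$. Repeating the argument for the other blocks shows that $p$ is critical.

On a small ball $V$ of regular points about $p$, (F1) holds, and so do
\begin{equation}\label{descent}
f(x)-f(\Phi(x))\ge c|\Phi(x)-x|^2,\qquad |\nabla f(x)|\le C|\Phi(x)-x| .
\end{equation}
The first inequality follows from strong convexity in each block near $p$. The second holds because the gradient in block $\mu$ vanishes after step $\mu$, at a point within distance $|\Phi(x)-x|$ of $x$.

Consider one of the runs and put $e_k=f(x_k)-f(p)\ge0$. If $x_k\in V$ and $e_k>0$, then concavity, (F1) and \eqref{descent} give
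\begin{equation}\label{length}
e_k^\theta-e_{k+1}^\theta\ \ge\ \theta e_k^{\theta-1}(e_k-e_{k+1})\ \ge\ c|x_{k+1}-x_k| .
\end{equation}
If $x_k\in V$ and $e_k=0$, then $x_{k+1}=x_k$ by \eqref{descent}. So the length of the run up to its first exit from $V$ is at most $Ce_0^\theta$. If $x_0$ is close enough to $p$, the run never leaves the ball of half the radius, and it converges. The limit is regular, and it is critical by \eqref{descent}. This proves (a).

For (b), take $p=x_*$ and $\theta=\frac12$. For large $k$, \eqref{descent} gives $e_k\le C(e_k-e_{k+1})$, so $e_k$ decays geometrically. Summing \eqref{length} gives $|x_k-x_*|\le Ce_k^{1/2}$.
\end{proof}

\subsection{The dichotomy for ALS}

\begin{theorem}\label{main}
Let $\T$ and $R$ be arbitrary. For almost every starting point, every ALS run from that point is either degenerate or converges to a regular second order point of $\J$.
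\end{theorem}
\begin{proof}
We first show that a run that is not degenerate converges to a regular critical point. Along a subsequence, $\sigma(x_k)\ge\sigma_0>0$. The tensors $\varphi(x_k)$ are bounded because $\J(x_k)$ does not increase. By \eqref{unfold}, the factor matrices of $\tilde x_k$ have norm at most $\|\varphi(x_k)\|_F/\sigma_0$ along this subsequence. So a further subsequence of the $\tilde x_k$ converges to a regular point $p$, and $\J(p)=\inf_k\J(x_k)$.

For each such $k$, apply the scaling that takes $x_k$ to $\tilde x_k$ to the whole tail $x_k,x_{k+1},\ldots$. The resulting runs satisfy the hypotheses of Lemma~\ref{conv}(a), so one of them converges to a regular critical point. Undoing this one scaling, we find that the original run does so as well.

If $\J$ has no regular critical point, all runs are therefore degenerate and the theorem holds. Assume that it has one. Where $\det(\K_\mu^T\K_\mu)\ne0$, step $\mu$ is uniquely given by
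\[ \A_\mu\longleftarrow \T_{(\mu)}\K_\mu(\K_\mu^T\K_\mu)^{-1}. \]
The composition $\Phi$ of these $d$ steps is rational. The domain of $\Phi^k$ is the complement of the zero set of a polynomial. It contains every regular critical point, so it has full measure. Hence, for almost every start, the run is unique and is the orbit of $\Phi$. By Lemma~\ref{unstable} and Theorem~\ref{avoid}, only a null set of these orbits converges to a regular strict saddle.
\end{proof}

\begin{remark}
The theorem holds with probability one for any starting distribution that has a density. This includes an arbitrarily small Gaussian perturbation of a deterministic guess, such as the Centroid Projection of \cite{KN}.
\end{remark}

\section{Generic tensors and local minimizers}

\subsection{Second order points for generic data}

A second order point need not be a local minimizer. For $R=1$, Sard's theorem settles this for generic tensors \cite{HuLi,Hu}. For larger $R$ the parametrization $\varphi$ has singularities even at regular points, and they may be critical for an open set of tensors. The next lemma shows that the second order condition restricts them severely. Generic data are used in a similar spirit for low-rank semidefinite programs in \cite{BVB}.

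\begin{lemma}\label{tight}
Let $Y\subset\R^n$ be a Nash manifold such that $\varphi|_Y$ has constant rank. For generic $\T$, every critical point $x$ of $\J$ that lies in $Y$ has the following properties, where $\HH=\nabla^2\J(x)$.
\begin{enumerate}
\item[(i)] $\ker\HH\subset\ker D\varphi(x)$.
\item[(ii)] If $\HH$ is positive semidefinite, then $D\varphi(x)(T_xY)=\range D\varphi(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Split the semialgebraic set
\[ Z=\{(x,\T)\in Y\times\R^N:\ D\varphi(x)^T(\varphi(x)-\T)=0\} \]
into Nash manifolds. By (F3), a generic $\T$ is not a critical value of the projection of any piece to $\R^N$. Let $(x,\T)\in Z$ for such a $\T$. For every $\T'\in\R^N$ there is then a smooth curve in $Z$ through $(x,\T)$ with velocity $(x',\T')$, where $x'\in T_xY$. Differentiating the defining equation gives $\HH x'=D\varphi(x)^T\T'$. Hence
\begin{equation}\label{incl}
\range D\varphi(x)^T\subset\HH(T_xY)\subset\range\HH .
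\end{equation}
Taking orthogonal complements proves (i).

By the constant rank theorem, $F=T_xY\cap\ker D\varphi(x)$ is the tangent space of the fiber of $\varphi|_Y$ through $x$. The function $\J$ is constant on this fiber and $x$ is critical, so $v^T\HH v=0$ for $v\in F$. If $\HH$ is positive semidefinite, it follows that $\HH F=0$. Now \eqref{incl} gives
\[ \rank D\varphi(x)\le\dim\HH(T_xY)\le\dim T_xY-\dim F=\dim D\varphi(x)(T_xY), \]
which proves (ii).
\end{proof}

By (F2), we can fix a partition of $\R^n$ into finitely many Nash manifolds $Y$ with two properties. The map $\varphi|_Y$ has constant rank, and every subset of the columns of every factor matrix has constant rank on $Y$. In the rest of this section, a generic tensor is one for which the conclusions of Lemma~\ref{tight} hold on all these pieces.

At a point with nonzero columns, we call the tangent vectors of the scaling orbit \emph{scaling directions}. They form a subspace of $\ker D\varphi(x)$ of dimension $R(d-1)$.

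\begin{proposition}\label{immersion}
Let $R$ be at most the second largest of $I_1,\ldots,I_d$, and let $\T$ be generic. At every regular second order point $x$ of $\J$, the kernel of $D\varphi(x)$ consists of the scaling directions.
\end{proposition}
\begin{proof}
Number the modes so that $R\le I_1,I_2$, and let $Y$ be the piece containing $x$. All columns of the factor matrices are nonzero, because $x$ is regular. Primes denote derivatives in a direction $x'$, and $\X'=D\varphi(x)x'$.

\emph{Step 1: $\A_1$ and $\A_2$ have rank $R$.} Suppose that $\rank\A_\mu<R$ for $\mu=1$ or $\mu=2$. Since $R\le I_\mu$, there are unit vectors $w,\gamma$ with $w^T\A_\mu=0$ and $\A_\mu\gamma=0$. Varying only $\A_\mu$, in the direction $w\gamma^T$, changes \eqref{unfold} by $w\gamma^T\K_\mu^T$. By Lemma~\ref{tight}(ii), some $x'\in T_xY$ has the same effect:
\[ \A_\mu'\K_\mu^T+\A_\mu(\K_\mu')^T=w\gamma^T\K_\mu^T . \]
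Multiply by $w^T$ from the left. As $\K_\mu$ has rank $R$, we obtain $w^T\A_\mu'=\gamma^T$, and so $w^T\A_\mu'\gamma=1$. On the other hand, $\A_\mu$ has constant rank on $Y$, so $\gamma$ extends locally to a smooth kernel vector. Then $\A_\mu'\gamma+\A_\mu\gamma'=0$, and so $w^T\A_\mu'\gamma=0$. This is a contradiction.

Now write $b_r=a_{1r}$, $c_r=a_{2r}$ and $u_r=a_{3r}\circ\cdots\circ a_{dr}$. By Step 1 there are vectors $y_r,z_r$ with $y_r^Tb_s=z_r^Tc_s=\delta_{rs}$. For any direction $x'$, contracting the first two modes gives
\begin{equation}\label{contract}
\X'\bullet_{1,2}(y_r,z_r)=u_r'+(y_r^Tb_r'+z_r^Tc_r')\,u_r .
\end{equation}

\emph{Step 2: no two of the $u_r$ are parallel.} Suppose that $u_1$ and $u_2$ are parallel. Then $a_{\mu1}$ and $a_{\mu2}$ are parallel for each $\mu\ge3$, and this remains true on all of $Y$. So $u_2=tu_1$ on $Y$, with a smooth nonvanishing function $t$. By \eqref{contract}, every $x'\in T_xY$ satisfies
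\[ \X'\bullet_{1,2}(y_2,z_2)-t\,\X'\bullet_{1,2}(y_1,z_1)\in\R u_1 . \]
By Lemma~\ref{tight}(ii), this then holds for every $x'\in\R^n$. But it fails if we vary only $a_{31}$, in a nonzero direction orthogonal to $a_{31}$.

\emph{Step 3: the kernel.} Let $\X'=0$. By \eqref{contract}, $u_r'$ is a multiple of $u_r$. Hence $a_{\mu r}'$ is a multiple of $a_{\mu r}$ for all $\mu\ge3$. After subtracting a scaling direction, we may assume that these $a_{\mu r}'$ vanish and that $z_r^Tc_r'=0$ for all $r$. Contracting the second mode with $z_s$ now gives
\[ b_s'\circ u_s+\sum_{r\ne s}(z_s^Tc_r')\,b_r\circ u_r=0 . \]
Project the $u$-factor onto the orthogonal complement of $u_s$. The $b_r$ are independent, and by Step 2 the projections of the $u_r$, $r\ne s$, are nonzero. So $z_s^Tc_r'=0$ for $r\ne s$, and then $b_s'=0$. This holds for every $s$. What remains is $\sum_rb_r\circ c_r'\circ u_r=0$, which forces $c_r'=0$ for all $r$.
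\end{proof}

Let $\rho=\max_x\rank D\varphi(x)$. The maximum is attained on a dense open set, so the scaling directions show that $\rho\le n-R(d-1)$.

\begin{theorem}\label{generic}
Let $\T$ be generic. For almost every starting point, every ALS run from that point has one of the following properties.
\begin{enumerate}
\item[(a)] It is degenerate.
\item[(b)] It converges linearly to a regular local minimizer of $\J$.
\item[(c)] It converges to a regular second order point $x_*$ with $\rank D\varphi(x_*)<\rho$.
\end{enumerate}
If $R$ is at most the second largest dimension, then (c) does not occur, and the local minimizer in (b) is strict up to scaling.
\end{theorem}
\begin{proof}
By Theorem~\ref{main}, it suffices to consider a run that converges to a regular second order point $x_*$. Assume that $\rank D\varphi(x_*)=\rho$. Then $\varphi$ has constant rank near $x_*$. So locally $\varphi=\iota\circ\pi$, where $\pi$ is a submersion onto an open subset of $\R^\rho$ and $\iota$ is an immersion. Thus $\J=g\circ\pi$ with $g=\frac12\|\T-\iota\|_F^2$. The point $\pi(x_*)$ is critical for $g$, and
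\[ \HH=D\pi(x_*)^T\,\nabla^2g(\pi(x_*))\,D\pi(x_*),\qquad \ker D\pi(x_*)=\ker D\varphi(x_*). \]
Since $\HH$ is positive semidefinite, Lemma~\ref{tight}(i) shows that $\nabla^2g(\pi(x_*))$ is positive definite. So $\pi(x_*)$ is a strict local minimizer of $g$, and $x_*$ is a local minimizer of $\J$. Moreover, near $x_*$,
\[ \J-\J(x_*)\le C|(\nabla g)\circ\pi|^2\le C|\nabla\J|^2 . \]
By Lemma~\ref{conv}(b), the convergence is linear.

If $R$ is at most the second largest dimension, Proposition~\ref{immersion} gives $\rank D\varphi(x_*)=n-R(d-1)=\rho$. The fiber of $\pi$ through $x_*$ then has the same dimension as the scaling orbit, so the two coincide near $x_*$.
\end{proof}

\begin{remark}
Case (a) cannot be omitted. The $2\times2\times2$ tensors of rank three contain an open set \cite{SilLim}. Take a generic one and $R=2$. At a regular second order point, $D\varphi$ would have rank $8$ by Proposition~\ref{immersion}, and criticality would force $\T=\varphi(x_*)$. So almost every run is degenerate. For $R$ larger than the second largest dimension, we have not excluded case (c).
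\end{remark}

\subsection{Rank-1 approximation}

For $R=1$, ALS is the higher order power method. This is the setting of the stalling theorem in \cite{KN}.

\begin{corollary}\label{rankone}
Let $R=1$ and $\T\ne0$. For almost every starting point, ALS converges to a regular second order point. If $\T$ is generic, the limit is a local minimizer, strict up to scaling, and the convergence is linear.
\end{corollary}
\begin{proof}
After each step, $\varphi(x)$ is an orthogonal projection of $\T$. Hence $\|\varphi(x)\|_F^2=\|\T\|_F^2-2\J(x)$ does not decrease. It is positive after the first step unless the contraction of $\T$ with the starting vectors of modes $2,\ldots,d$ vanishes, which happens only on a null set. Since $\sigma(x)=\|\varphi(x)\|_F^{(d-1)/d}$, almost no run is degenerate. Now apply Theorems~\ref{main} and~\ref{generic}.
\end{proof}

For special tensors, ``second order point'' cannot be improved to ``local minimizer''.

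\begin{proposition}\label{example}
Let $\T\in\R^{2\times2\times2}$ have the nonzero entries
\[ \T_{111}=1,\qquad \T_{122}=\T_{212}=\T_{221}=\tfrac12,\qquad \T_{222}=-1 . \]
From a standard Gaussian start, rank-one ALS converges with probability at least $1/16$ to a point that is not a local minimizer.
\end{proposition}
\begin{proof}
The tensor is symmetric. Its contraction with $(1,y)^T$ and $(1,z)^T$ is $(1+\frac12yz,\ \frac12(y+z)-yz)^T$. Let $t_0,t_1$ be the slopes of the starting vectors in modes 2 and 3. The slopes of the successively computed vectors then satisfy
\[ t_{k+2}=\frac{t_k+t_{k+1}-2t_kt_{k+1}}{2+t_kt_{k+1}} . \]
With probability $1/16$ we have $t_0,t_1\in(0,1)$. In this case, by induction,
\[ 0<t_{k+2}\le\tfrac12(t_k+t_{k+1})-t_kt_{k+1}<1 . \]
So the positive numbers $s_k=t_k+2t_{k+1}$ satisfy $s_{k+1}\le s_k-2t_kt_{k+1}$, and therefore $t_kt_{k+1}\to0$. The recursion now gives $t_{k+2}=\frac12(t_k+t_{k+1})+o(1)$. Hence $\frac12t_{k+1}^2\le t_{k+1}t_{k+2}+o(1)$, and $t_k\to0$.

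The first contraction is nonzero, so the run is not degenerate. It converges by the first part of the proof of Theorem~\ref{main}. The limit tensor is $e\circ e\circ e$ with $e=(1,0)^T$. For the unit vector $a=(1,t)^T/\sqrt{1+t^2}$,
\[ \langle\T,a\circ a\circ a\rangle=\frac{1+\frac32t^2-t^3}{(1+t^2)^{3/2}}=1-t^3+O(t^4). \]
This exceeds $1$ for small $t<0$. The projection of $\T$ onto $a\circ a\circ a$ is then a better approximation, and its factors can be chosen arbitrarily close to those of the limit.
\end{proof}

\subsection{Swamping and diverging components}

A swamp is a long phase of very slow progress. For generic $\T$ and $R$ at most the second largest dimension, Theorem~\ref{generic} shows that almost every run either degenerates or eventually leaves all swamps and converges linearly. Once the fit is good enough, degeneracy also takes its familiar form of diverging components; compare \cite{KDS}. Let $\J^*_{R-1}$ be the infimum of \eqref{obj} for $R-1$ terms.

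\begin{corollary}\label{diverge}
Let $\T$ and $R$ be arbitrary. For almost every starting point the following holds. If $\J(x_k)<\J^*_{R-1}$ for some $k$, then either the norm of the largest rank-one term tends to infinity, or the run converges to a second order point. If $\T$ is generic and $R$ is at most the second largest dimension, the limit in the second case is a local minimizer and the convergence is linear.
\end{corollary}
\begin{proof}
Suppose that the run is degenerate and that the largest norm does not tend to infinity. Then a subsequence of the $\tilde x_k$ converges to a point $p$ at which some $\K_\mu$ has dependent columns. Expressing one column through the others in \eqref{unfold} writes $\varphi(p)$ with $R-1$ terms. So $\inf_k\J(x_k)=\J(p)\ge\J^*_{R-1}$, contrary to the hypothesis. The claims now follow from Theorems~\ref{main} and~\ref{generic}.
\end{proof}

The hypothesis can be certified during a run by comparing $\J(x_k)$ with a computable lower bound for $\J^*_{R-1}$. For $d=3$, one such bound is \cite[Corollary 4.1]{KN}.

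\section{Regularized ALS and related schemes}\label{sec:reg}

If all subproblems are strictly convex in the sense below, there is no degenerate case. The next theorem allows any number of blocks and, unlike \cite{LZT}, places no condition on the mixed Hessian blocks. It requires analyticity instead.

\begin{theorem}\label{bcd}
Let $f$ be real analytic on $\R^n$, with bounded sublevel sets and with diagonal Hessian blocks that are positive definite everywhere. For almost every starting point, exact cyclic block minimization converges to a second order point of $f$.
\end{theorem}
\begin{proof}
Each subproblem has a unique solution, which is analytic in the other blocks by the implicit function theorem. So the sweep is an analytic map from $\R^n$ to itself. Every run is bounded and therefore has a cluster point, which is regular. Applying Lemma~\ref{conv}(a) to the tails of the run shows that it converges to a critical point. By Lemma~\ref{unstable} and Theorem~\ref{avoid}, the limit is almost never a strict saddle.
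\end{proof}

\begin{corollary}\label{tikh}
Let $\psi:\R^n\to\R^m$ be linear in each block. Let $y\in\R^m$, $\bar x\in\R^n$ and $\alpha>0$, and put
\[ f(x)=\tfrac12|y-\psi(x)|^2+\tfrac\alpha2|x-\bar x|^2 . \]
For almost every starting point, ALS for $f$ converges to a second order point. For almost every $\bar x$, this limit is a strict local minimizer and the convergence is linear.
\end{corollary}
\begin{proof}
The first claim is a case of Theorem~\ref{bcd}. For the second, write $\nabla f(x)=G(x)-\alpha\bar x$, where $G$ does not depend on $\bar x$. By Sard's theorem, $\alpha\bar x$ is a regular value of $G$ for almost every $\bar x$. All critical points of $f$ then have a nonsingular Hessian. So the Hessian at the limit is positive definite, and Lemma~\ref{conv}(b) applies.
\end{proof}

This covers the CP, Tucker, tensor train and tensor ring models of any rank, with arbitrary weights or missing entries.

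\begin{remark}
Theorem~\ref{avoid} also applies to every iteration $x\mapsto x-\mathbf G(x)^{-1}\nabla f(x)$ on $\R^n$ with $f$ and $\mathbf G$ analytic and $\mathbf G$ symmetric positive definite. At a strict saddle, $\mathbf G^{-1}\HH$ has a negative eigenvalue, so the saddle is unstable. One example is gradient descent with any constant step size. Another is the EM algorithm for the means of a Gaussian mixture with known weights and identity covariances, fitted to a finite sample. Saddle avoidance for a gradient variant of EM was proved in \cite{Jin}.
\end{remark}

\end{document}
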